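# Lower Bounds on the Bethe Entropy and the Limits of the Non-Negativity Conjecture

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Bethe entropy of a consistent set of beliefs can be negative. Yedidia, Freeman, and Weiss conjectured that this never happens at a local minimum of the Bethe free energy. Frustrated magnets violate the conjecture, and we ask how much of it survives for strictly positive factors.**

**For attractive (log-supermodular) factor graphs, we prove that the Bethe entropy is non-negative at every stable fixed point of belief propagation (BP). At strictly stable fixed points we bound it below in terms of susceptibilities. We prove the conjecture itself for attractive factor graphs in which each factor has at most two arguments or only binary arguments.**

**Conversely, a set of factors that no ordering of the states makes attractive yields global minima of negative entropy, for suitable fields and temperature. This gives a complete classification for binary variables and for pair-wise factors. The corresponding conjecture for Kikuchi approximations fails even for an eight-spin ferromagnet.**

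**Finally, for attractive factor graphs, we show that every cover of large girth carries a true distribution that nearly reproduces a given strictly stable fixed point and has at least its Bethe entropy.**

## I. Introduction

Belief propagation is used for approximate inference in statistical physics, coding, and computer vision. Its usual justification is the correspondence, established by Yedidia, Freeman, and Weiss [1], between its fixed points and the stationary points of the Bethe free energy. That free energy contains an approximate entropy, formed by adding and subtracting entropies of small regions.

Two defects of the approximation are described in section V of [1]. The beliefs may fail to be the marginals of any distribution, and their Bethe entropy may be negative. For example, four spins that interact in pairs and are believed to be perfectly aligned, with either sign equally likely, have Bethe entropy $-2\ln 2$. Those beliefs are not a local minimum, and it was conjectured in [1] that no local minimum has negative entropy.

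Some restriction is needed. The Bethe entropy of the triangular antiferromagnet is known to be negative at low temperature [2, section 5.2]. Even the four-spin model has global minima with entropy tending to $-2\ln 2$ if its couplings are made antiferromagnetic. We therefore ask for which factors the conjecture is true.

We assume throughout that all factors are strictly positive. For binary variables, and for pair-wise factors on any finite alphabet, we give a complete answer. The conjecture holds for all graphs, fields, and temperatures exactly when the states can be ordered to make the factors attractive. In particular, it holds at every local minimum for a ferromagnet in arbitrary local fields.

The main tool is a lower bound on the entropy of positively dependent variables. At a strictly stable fixed point of a binary attractive model, it gives

$$H_{\rm Bethe}\ \ge\ \sum_i \frac{H(b_i)}{\chi_i},\tag{1}$$

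where $\chi_i$ is the response of the log-odds at node $i$ to a uniform field.

Several earlier works bear on these questions. Vontobel [3] interpreted the Bethe entropy as the growth rate of a number of configurations averaged over graph covers. Such an average can be exponentially small, so this does not determine the sign. Ruozzi [4] proved that the Bethe partition function of a binary attractive model is a lower bound on the true one.

The closest result on the entropy is due to Shriver [5]. For invariant Gibbs measures on regular trees, with soft interactions and no reconstruction, he showed that the Bethe entropy counts configurations on typical random graphs. It is then non-negative. Our results differ in starting from local minimality, in giving the explicit bound (1), and in treating every cover of large girth.

Heskes [6] showed that stable fixed points are local minima, and that the converse fails in general. For attractive Ising models, Watanabe and Fukumizu [7] showed that a fixed point becomes a saddle at the moment it loses stability. We need to exclude all unstable local minima, including those of models with higher-order binary factors, and we prove this along the way.

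Section II fixes notation. Section III proves the entropy inequality, and sections IV and V apply it to stable fixed points and to minima. Section VI contains the counterexamples and the classification. Section VII turns to realizability, and section VIII states what remains open. Two proofs are given in appendices.

## II. Attractive Factor Graphs

### A. The Bethe Free Energy

Variable node $i$ has states $1,\dots,q_i$, with $q_i\ge2$, and has $d_i\ge1$ neighboring factor nodes. Factor node $a$ carries a positive function $f_a(\mathbf x_a)$. We write $N(i)$ and $N(a)$ for sets of neighbors. *Beliefs* are distributions $b_i$ and $b_a$ such that $b_a$ has marginal $b_i$ for each $i\in N(a)$. Their Bethe entropy is

$$H_{\rm Bethe}=\sum_aH(b_a)-\sum_i(d_i-1)H(b_i)=\sum_iH(b_i)-\sum_aI_a,\tag{2}$$

where $I_a=\sum_{i\in N(a)}H(b_i)-H(b_a)$. The Bethe free energy is $U-H_{\rm Bethe}$, where $U=-\sum_aE_a\ln f_a$ and $E_a$ denotes expectation under $b_a$.

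Minima are always taken over the polytope of beliefs. Because the factors are positive, every local minimum is a BP fixed point with positive beliefs [1, theorems 9 and 10]. At a fixed point, $b_a$ is $f_a$ times a product of positive one-variable functions.

### B. Attractive Factors

**Definition:** A positive function is *attractive* if $f(\mathbf x\vee\mathbf y)f(\mathbf x\wedge\mathbf y)\ge f(\mathbf x)f(\mathbf y)$, where $\vee$ and $\wedge$ are the coordinate-wise maximum and minimum. A factor graph is attractive if all its factors are.

We use three standard facts [9].

- **(F1)** A positive function is attractive if and only if it is attractive in each pair of arguments when the others are fixed.
- **(F2)** Products and marginals of attractive functions are attractive.
- **(F3)** In an attractive distribution, the law of any variables given the values of any others is stochastically increasing in those values.

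In particular, the beliefs $b_a$ at a fixed point of an attractive factor graph are attractive.

### C. Stability and Curvature

Fix positive beliefs. A function of $x_i$ or $\mathbf x_a$ is *centered* if it has mean zero under $b_i$ or $b_a$. Inner products and norms refer to the same distributions. For families of centered functions $\lambda_{i\to a}(x_i)$ and $\phi_{a\to i}(x_i)$, define

$$(K\lambda)_{a\to i}=\sum_{j\in N(a)\setminus i}E_a[\lambda_{j\to a}(X_j)\mid X_i],\qquad (A\phi)_{i\to a}=\sum_{c\in N(i)\setminus a}\phi_{c\to i}.$$

At a fixed point, $M=KA$ is the linearization of the parallel BP update, acting on logarithms of messages modulo constants [7], [8]. Let $\rho$ be its spectral radius.

**Definition:** A fixed point is *stable* if $\rho\le1$, and *strictly stable* if $\rho<1$.

For attractive beliefs, (F3) shows that $K$ and $M$ preserve non-decreasing functions. By the Perron–Frobenius theorem, $\rho$ is then an eigenvalue, so damping cannot stabilize a fixed point with $\rho>1$.

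A *direction* consists of centered functions $g_a$ and $h_i$ with $E_a[g_a\mid X_i]=h_i$ for $i\in N(a)$. Along the beliefs $b_a(1+\epsilon g_a)$ and $b_i(1+\epsilon h_i)$, the second derivative of the free energy is

$$Q=\sum_a\|g_a\|^2-\sum_i(d_i-1)\|h_i\|^2.\tag{3}$$

At a local minimum, $Q\ge0$ in every direction. We call the minimum *non-degenerate* if $Q>0$ in every non-zero direction.

## III. An Entropy Inequality

We begin by dividing the entropy of one variable among the pairs of its states.

**Definition:** Let $X$ have a positive distribution on $\{1,\dots,q\}$. Split $[0,1]$ into consecutive intervals $J_1,\dots,J_q$ whose lengths are the probabilities of the states. For $x<y$, the *pair weight* is

$$w(x,y)=\int_{J_x}\int_{J_y}\frac{dv\,du}{v-u}.$$

For a set of *cuts* $C\subseteq\{1,\dots,q-1\}$, let $X^C$ be the list of bits $\mathbf 1[X>s]$ with $s\in C$.

**Lemma 1:** $H(X^C)$ is the sum of $w(x,y)$ over those $x<y$ for which $C$ meets $[x,y)$. In particular, the pair weights sum to $H(X)$.

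*Proof:* The cuts divide $[0,1]$ into blocks, of lengths $\ell_k$. The integral of $(v-u)^{\epsilon-1}$ over pairs $u<v$ in different blocks equals

$$\frac{1-\sum_k\ell_k^{1+\epsilon}}{\epsilon(1+\epsilon)}.$$

As $\epsilon$ decreases to zero this tends to $-\sum_k\ell_k\ln\ell_k$. Monotone convergence gives the result. ■

**Definition:** A random vector $\mathbf X$ is *regression monotone* if, for every $i$, its law given $X_i=x$ is stochastically increasing in $x$.

**Theorem 1:** *(Entropy and linear response)* Let $\mathbf X$ be regression monotone, with positive one-variable marginals whose pair weights are $w_i$. Let the functions $\lambda_j$ be strictly increasing, and put $h_i(x)=E[\sum_j\lambda_j(X_j)\mid X_i=x]$. Then

$$H(\mathbf X)\ \ge\ \sum_i\sum_{x<y}w_i(x,y)\,\frac{\lambda_i(y)-\lambda_i(x)}{h_i(y)-h_i(x)}.\tag{4}$$

*Proof:* We use a random ordering, as in the probabilistic proof of the Caro–Wei bound for independent sets [11]. Give each bit $Y_{js}=\mathbf 1[X_j>s]$ an independent exponential clock of rate $\lambda_j(s+1)-\lambda_j(s)$, and order the bits by their clocks. For every ordering,

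$$H(\mathbf X)=\sum_i\sum_sH(Y_{is}\mid\text{earlier bits}).\tag{5}$$

Fix $i$. Strassen's theorem [10] states that stochastically ordered laws have an ordered coupling. Applying it to successive values of $x$ gives random vectors $\mathbf Z^1\le\dots\le\mathbf Z^{q_i}$, where $\mathbf Z^x$ has the law of $\mathbf X$ given $X_i=x$. Take this family $Z$ to be independent of $X_i$ and of the clocks, and represent $\mathbf X$ as $\mathbf Z^{X_i}$.

Given $Z$, every bit is a non-decreasing function of $X_i$. It is therefore either constant or equal to $\mathbf 1[X_i>c]$ for some $c$, which we call its cut. The cut of $Y_{is}$ is $s$. Conditioning on $Z$ cannot increase entropy, so lemma 1 gives

$$H(Y_{is}\mid\text{earlier bits})\ \ge\ E_Z\sum_{x\le s<y}w_i(x,y)\,\mathbf 1\big[\text{no earlier bit has its cut in }[x,y)\big].$$

Sum over $s$. The coefficient of $w_i(x,y)$ becomes the indicator that the first bit with a cut in $[x,y)$ belongs to variable $i$. The bits with such a cut have total rate

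$$R=\sum_j\big(\lambda_j(Z^y_j)-\lambda_j(Z^x_j)\big),$$

of which variable $i$ contributes $\lambda_i(y)-\lambda_i(x)$. The average of the indicator over the clocks is thus $(\lambda_i(y)-\lambda_i(x))/R$.

Now $E_ZR=h_i(y)-h_i(x)$, and $E_Z[1/R]\ge1/E_ZR$ by Jensen's inequality. Averaging (5) over the clocks proves (4). ■

## IV. The Bethe Entropy at Stable Fixed Points

For fixed $h_i$, the right side of (4) is linear in $\lambda_i$. If all the factors around a variable produce the same $h_i$, their bounds can be added and compared with the negative term in (2). The linearized BP equations supply such a choice.

**Theorem 2:** *(Lower bound on the Bethe entropy)* At every stable fixed point of an attractive factor graph, $H_{\rm Bethe}\ge0$.

If the fixed point is strictly stable, choose centered, strictly increasing functions $r_i$. Let $h_i$ be the derivative of $\ln b_i$ at $\epsilon=0$ when the fields $e^{\epsilon r_j(x_j)}$ are applied to all the variables. Then

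$$H_{\rm Bethe}\ \ge\ \sum_i\sum_{x<y}w_i(x,y)\,\frac{r_i(y)-r_i(x)}{h_i(y)-h_i(x)}\ >\ 0.\tag{6}$$

*Proof:* Suppose first that $\rho<1$, and put $r_{i\to a}=r_i$. The response of the messages solves $\phi=K(r+A\phi)$. Hence $\phi=\sum_{n\ge0}M^nKr$, and its components are non-decreasing. The response of the beliefs is $h_i=r_i+\sum_a\phi_{a\to i}$.

The functions $\lambda_{i\to a}=h_i-\phi_{a\to i}$ are strictly increasing. They satisfy

$$E_a\Big[\sum_{j\in N(a)}\lambda_{j\to a}\,\Big|\,X_i\Big]=h_i,\qquad\sum_{a\in N(i)}\lambda_{i\to a}=(d_i-1)h_i+r_i.$$

Apply theorem 1 to every $b_a$ and add the results. The terms $(d_i-1)h_i$ contribute $\sum_i(d_i-1)H(b_i)$, by lemma 1. The terms $r_i$ contribute the sum in (6).

This argument used only that the beliefs are regression monotone and have $\rho<1$. If $\rho=1$, replace each $b_a$ by $tb_a+(1-t)\prod_{i\in N(a)}b_i$, with $0<t<1$. The marginals $b_i$ are unchanged. The conditional laws given one variable are mixed with the same weights, so they remain stochastically increasing. The operator $M$ becomes $tM$. The new beliefs therefore have positive Bethe entropy, and we let $t\to1$. ■

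For binary variables and $r_i$ of slope one, (6) becomes (1). The bound is an equality for independent variables. For a zero-field Ising tree with $n$ spins and couplings tending to infinity, $\chi_i\to n$, and both sides tend to $\ln2$. Thus the constant in (1) cannot be improved even at large susceptibility.

Nor can the threshold $\rho\le1$ be raised. Replace each edge of the four-spin ferromagnet by a path of $\ell$ edges with coupling $J$. The symmetric fixed point has $\rho=2^{1/\ell}\tanh J$, and its entropy tends to $-2\ln2$ as $J\to\infty$.

## V. The Bethe Entropy at Minima

### A. Global Minima

Global minima can be handled by the familiar rounding argument for attractive energies.

**Theorem 3:** At every global minimum for an attractive factor graph, $H_{\rm Bethe}\ge0$.

*Proof:* Draw one uniform number, and set every variable to the corresponding quantile of $b_i$. Among all couplings of given marginals, this one maximizes the expectation of every supermodular function [12], including $\ln f_a$. Some configuration therefore has energy at most $U(b)$. The beliefs concentrated on that configuration have zero entropy, so minimality gives $U(b)-H_{\rm Bethe}(b)\le U(b)$. ■

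A local minimum allows no comparison with distant configurations. Instead we will show that $\rho>1$ produces a direction with $Q<0$. We construct the direction by letting the unstable mode grow until it saturates.

### B. Saturating the Response of a Factor

Fix positive attractive beliefs.

**Definitions:** For $0\le s\le q_i$, let $p_i(s)=b_i(X_i>s)$. The *cap* is $\kappa_i(s)=p_i(s)(1-p_i(s))$. The *profile* of a centered function $u$ is

$$\hat u(s)=E\big[u(X_i)\,\mathbf 1[X_i>s]\big].$$

Profiles vanish at $s=0$ and $s=q_i$. Their other values are linear coordinates for $u$. When $\hat u(s)$ is plotted against $p_i(s)$, the successive slopes are the values of $u$. So $u$ is non-decreasing exactly when its profile is concave in this plot. We then call $s$ a *corner* if $u(s+1)>u(s)$. Summation by parts gives

$$\langle h,u\rangle=\sum_{s=1}^{q_i-1}\big(h(s+1)-h(s)\big)\,\hat u(s).\tag{7}$$

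Let $i$ and $j$ be distinct neighbors of $a$, and let $0<s<q_i$. The probability $b_a(X_i>s\mid X_j=y)$ is non-decreasing in $y$ and lies strictly between zero and one. It can therefore be written as $\sum_{k=0}^{q_j}\pi_k\mathbf 1[y>k]$, where $\pi$ is a probability vector with $\pi_0,\pi_{q_j}>0$. For $v=E_a[u(X_j)\mid X_i]$ it follows that

$$\hat v(s)=\sum_k\pi_k\hat u(k),\qquad p_i(s)=\sum_k\pi_kp_j(k),\qquad\sum_k\pi_k\kappa_j(k)<\kappa_i(s).\tag{8}$$

The last inequality is the strict concavity of $p(1-p)$. In particular, $K$ and $M$ are non-negative matrices in profile coordinates.

By (8), a pair-wise factor never responds above the cap to an input below the cap. A higher-order factor can, since it adds several inputs. We control it with the following representation, proved in appendix A.

**Lemma 2:** For an attractive distribution on binary variables, there are weights $\omega_S\ge0$, indexed by non-empty sets of variables, such that $\omega_{\{i\}}>0$ for every $i$ and

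$$\operatorname{Cov}(X_i,X_j)=\sum_{S\ni i,j}\omega_S\qquad\text{for all }i,j\text{, including }i=j.$$

**Lemma 3:** Suppose factor $a$ has at most two arguments, or only binary arguments. To centered inputs $\lambda_i$, $i\in N(a)$, with $0\le\hat\lambda_i\le\kappa_i$, one can continuously assign a centered function $g_a$ whose outputs $\phi_i=E_a[g_a\mid X_i]-\lambda_i$ have the following properties.

(a) $0\le\hat\phi_i\le\kappa_i$.

(b) $\phi=K\lambda$ for all sufficiently small inputs.

(c) $\|g_a\|^2\le\sum_i\langle\lambda_i,\lambda_i+\phi_i\rangle$.

(d) Suppose that $\theta>0$, that $\hat\lambda_j\le\theta\kappa_j$ for all $j$, and that each binary $j$ has $\lambda_j=0$ or $\phi_j=0$. Then $\hat\phi_i(s)<\theta\kappa_i(s)$ for all $i$ and $0<s<q_i$.

*Proof:* With at most two arguments, take $g_a=\sum_i\lambda_i$. Then (b) holds for all inputs, (c) is an equality, and (a) and (d) follow from (8).

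With binary arguments, write $\lambda_i=\ell_i(X_i-EX_i)$, where $0\le\ell_i\le1$. The cap at the single threshold of $i$ is $\operatorname{Var}X_i=\sum_{S\ni i}\omega_S$. Put

$$\ell(S)=\sum_{i\in S}\ell_i,\qquad G(S)=\min\{1,\ell(S)\}.$$

Let $\beta(S)=\sum_{i\in S}\beta_i$ be the orthogonal projection of $G$ onto additive set functions, with respect to the weights $\omega_S$. Take $g_a=\sum_i\beta_i(X_i-EX_i)$. By lemma 2,

$$\operatorname{Cov}(g_a,X_i)=\sum_{S\ni i}\omega_S\,\beta(S)=\sum_{S\ni i}\omega_S\,G(S).$$

Hence $\hat\phi_i=\sum_{S\ni i}\omega_S\,(G(S)-\ell_i)$, which gives (a). For small inputs $G=\ell$, which gives (b). Property (c) follows from

$$\|g_a\|^2\le\sum_S\omega_SG(S)^2\le\sum_S\omega_S\,\ell(S)G(S)=\sum_i\ell_i\operatorname{Cov}(g_a,X_i).$$

For (d), if $\ell_j>0$ then $\phi_j=0$, so $G(S)=\ell_j\le\theta$ for every $S\ni j$ of positive weight. A set containing no such $j$ has $G(S)=0$. Thus $G\le\theta$ on all sets of positive weight. The set $\{i\}$ has positive weight and contributes nothing to $\hat\phi_i$, so the inequality in (d) is strict. ■

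### C. Local Minima

**Theorem 4:** *(The conjecture for attractive factor graphs)* Consider an attractive factor graph in which each factor has at most two arguments or only binary arguments. Every local minimum of the Bethe free energy is stable and has $H_{\rm Bethe}\ge0$. A non-degenerate local minimum is strictly stable and satisfies (6).

*Proof:* By theorem 2, it suffices to prove the statements about stability. Suppose that a local minimum has $\rho>1$, and choose $t<1$ with $t\rho>1$.

We first define a saturated version of $M$ on the box of families with $0\le\hat\phi_{a\to i}\le\kappa_i$. Given $\phi$, let $\hat h_i$ be the least concave majorant of

$$\sigma_i=\min\Big\{\kappa_i,\ t\sum_a\hat\phi_{a\to i}+(1-t)\max_a\hat\phi_{a\to i}\Big\}.\tag{9}$$

Since $\kappa_i$ is concave, $\hat\phi_{a\to i}\le\hat h_i\le\kappa_i$. The functions $\lambda_{i\to a}=h_i-\phi_{a\to i}$ are therefore admissible inputs for lemma 3. Call the outputs $\Phi(\phi)$. The map $\Phi$ is continuous, and by (a) it takes the box into itself.

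Near zero the cap in (9) is inactive, so $\lambda\ge tA\phi$ in profile coordinates. By (b), $\Phi(\phi)\ge tM\phi$ there.

For $0<\epsilon<1$, Brouwer's theorem gives a solution of $\phi=(1-\epsilon)\Phi(\phi)+\epsilon\kappa$, and all its coordinates are positive. If it were near zero, it would satisfy $\phi\ge(1-\epsilon)tM\phi$. For a non-negative matrix and a positive vector, this forces $(1-\epsilon)t\rho\le1$, which fails for small $\epsilon$. Taking a limit point as $\epsilon\to0$, we obtain $\phi\ne0$ with $\Phi(\phi)=\phi$.

For this $\phi$, we have $E_a[g_a\mid X_i]=\lambda_{i\to a}+\phi_{a\to i}=h_i$, so $g$ and $h$ form a direction. By (3), (c), and (7),

$$Q\ \le\ \sum_i\Big\langle h_i,\ h_i-\sum_a\phi_{a\to i}\Big\rangle=\sum_{i,s}\big(h_i(s+1)-h_i(s)\big)\Big(\hat h_i(s)-\sum_a\hat\phi_{a\to i}(s)\Big).$$

Only corners contribute to this sum. A least concave majorant touches the original function at each corner, so there $\hat h_i(s)=\sigma_i(s)\le\sum_a\hat\phi_{a\to i}(s)$. Every term is thus at most zero. Since $Q\ge0$, every term vanishes.

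By (9), the sum and the maximum of the $\hat\phi_{a\to i}(s)$ then agree at each corner. One of these numbers equals $\hat h_i(s)$, and the others are zero. A binary variable $j$ has either $h_j=0$ or a corner at its only threshold. In both cases, $\lambda_{j\to a}=0$ or $\phi_{a\to j}=0$ for every $a\in N(j)$.

Let $\theta>0$ be the largest value of $\hat h_i(s)/\kappa_i(s)$ over all $i$ and $0<s<q_i$. Because $\kappa_i$ is strictly concave, this value is attained at a corner. Some factor therefore has $\hat\phi_{a\to i}(s)=\theta\kappa_i(s)$. This contradicts (d), and we conclude that $\rho\le1$.

Finally, if $\rho=1$, take $\phi\ne0$ with $M\phi=\phi$. Put $\lambda=A\phi$, $h_i=\sum_a\phi_{a\to i}$, and $g_a=\sum_i\lambda_{i\to a}$. This is a direction with $Q=0$. It is non-zero, since $g=0$ would imply $\lambda=0$ by positivity of the beliefs, and then $\phi=K\lambda=0$. So the minimum is degenerate. ■

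## VI. Where the Conjecture Fails

### A. Factors that Cannot Be Ordered

**Definition:** Let $\Gamma$ be a set of positive functions whose arguments range over a finite alphabet $D$. A *$\Gamma$-model* is a factor graph built from arbitrary positive one-variable factors and from factors $f^{1/T}$, with $f\in\Gamma$ and a common temperature $T>0$.

**Theorem 5:** *(Classification)* Consider the following statements.

(i) Some linear order on $D$ makes every member of $\Gamma$ attractive.

(ii) $H_{\rm Bethe}\ge0$ at every global minimum of every $\Gamma$-model.

(iii) $H_{\rm Bethe}\ge0$ at every local minimum of every $\Gamma$-model.

Statements (i) and (ii) are equivalent. When they fail, the entropy at global minima is unbounded below. If $|D|=2$, or if all members of $\Gamma$ have at most two arguments, then all three statements are equivalent.

*Proof:* Theorems 3 and 4 give the implications from (i), and (iii) implies (ii). Suppose that (i) fails. We use a graph on pairs of states, adapted from the work of Kolmogorov and Živný on valued constraint satisfaction [15].

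A *section* is a function $B(x,y)$ obtained from some $\ln f$, $f\in\Gamma$, by fixing all but two arguments, taken in either order. For ordered pairs $\alpha=(\alpha_-,\alpha_+)$ and $\beta=(\beta_-,\beta_+)$ of distinct states, put

$$B[\alpha,\beta]=B(\alpha_+,\beta_+)+B(\alpha_-,\beta_-)-B(\alpha_+,\beta_-)-B(\alpha_-,\beta_+).$$

Reversing either pair changes the sign. Join $\alpha$ and $\beta$ if $B[\alpha,\beta]>0$ for some section. We claim that some pair is connected to its own reverse.

If not, reversal matches each component with a different component. Choose one component from each match, and call its pairs *positive*. Then $B[\alpha,\beta]\ge0$ for all positive $\alpha$ and $\beta$, since otherwise $\alpha$ would be joined to the reverse of $\beta$. Call $\alpha$ *active* if some $B[\alpha,\beta]$ is non-zero.

Regard the active positive pairs as arcs on $D$. Along a directed cycle, the numbers $B[\alpha,\beta]$ would sum to zero for any fixed $B$ and $\beta$. For positive $\beta$ they are non-negative, so they would all vanish, contrary to activity. The arcs are therefore acyclic and extend to a linear order. Every section is supermodular in that order, and (F1) gives (i). This contradiction proves the claim.

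We thus have pairs $\alpha^0,\dots,\alpha^n$, with $\alpha^n$ the reverse of $\alpha^0$, and sections with $B_l[\alpha^{l-1},\alpha^l]>0$. By following this walk, its mirror image, and the walk again, we may assume $n\ge3$.

Arrange $n$ layers of $m$ variables in a ring, identifying layer $n$ with layer $0$. Connect every variable in layer $l-1$ to every variable in layer $l$ by the factor that gives $B_l$. Use new variables for any remaining arguments. The *allowed* states in layer $l<n$ are $\alpha^l_\pm$, which we label by a spin $\pm1$. Each new variable has one allowed state, namely the value fixed in the section.

Choose one-variable energies that cancel the linear terms of the sections on allowed states, and that charge $\Lambda$ for every other state. On allowed states, each connection now has energy $-J_lss'$ plus a constant, where $s,s'$ are its spins. We have $J_l>0$ for $l<n$, and $J_n<0$.

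The average energy $U$ is linear, and the belief polytope has finitely many vertices. For large $\Lambda$, its minimizers therefore use only allowed states. The best conceivable value is attained when every connection has $ss'=\operatorname{sign}J_l$ with probability one. This requires the mean spin to be preserved from layer to layer and negated once around the ring. So all mean spins vanish, which determines a unique minimizer $b^*$. By (2),

$$H_{\rm Bethe}(b^*)=nm\ln2-nm^2\ln2.$$

Now raise all factors to the power $1/T$. The global minima minimize $U-TH_{\rm Bethe}$. As $H_{\rm Bethe}$ is continuous on a compact polytope, they converge to $b^*$ when $T\to0$. Their entropies converge to $-nm(m-1)\ln2$, and $m$ is arbitrary. ■

### B. Example of a Kikuchi Approximation with Negative Entropy

One might expect theorem 4 to extend to larger regions, at least for the *maxent-normal* approximations of [1], whose entropy is maximized by uniform beliefs. It does not.

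**Theorem 6:** The zero-field Ising ferromagnet on the eight corners of a cube has a maxent-normal Kikuchi approximation with the following property. For all large couplings $J$, its free energy has a strict local minimum, whose entropy tends to $-2\ln2$ as $J\to\infty$.

*Proof:* Name the spins $s_u,t_u$ for $u=1,\dots,4$, with a factor $e^{Js_ut_v}$ whenever $u\ne v$. This is the cube graph. Apply the cluster variation method to the six regions consisting of $s_u,t_u,s_v,t_v$ and their two factors. The intersections are the four pairs $\{s_u,t_u\}$, each with counting number $-2$.

The result is the Bethe free energy of four pair-wise connected variables $(s_u,t_u)$. It is maxent-normal by [1, theorem 4].

Put $\tau=\tanh J$, $m=\sqrt{2\tau^2-1}$, and $\nu=2m/(1+m^2)$, so that $m=\tau^2\nu$. The messages $1-m\,s_ut_u$ form a fixed point, with

$$b_{uv}\propto(1+\tau s_ut_v)(1+\tau t_us_v)(1-\nu s_ut_u)(1-\nu s_vt_v).$$

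Conditional expectation from one pair to the other has the orthogonal eigenfunctions $s-t$, $s+t$, and $st-E[st]$. Direct summation gives the eigenvalues

$$-\frac{\tau(1+m)}{1+m^2},\qquad\frac{\tau(1-m)}{1+m^2},\qquad\frac{1-m^2}{2(1+m^2)}.$$

For large $J$, all three lie in $(-1,1/2)$.

Minimize (3) over the $g_a$ with the $h_u$ fixed. The three modes decouple. A normalized mode with eigenvalue $\eta$ and amplitudes $z_u$ contributes

$$\sum_{u<v}\frac{z_u^2+z_v^2-2\eta z_uz_v}{1-\eta^2}-2\sum_uz_u^2.$$

After multiplication by $1-\eta^2$, this form has eigenvalues $(1-\eta)(1-2\eta)$ and $1+\eta+2\eta^2$. Both are positive, so the fixed point is a strict local minimum.

As $J\to\infty$, each $b_{uv}$ becomes uniform on the two states with $s_u=t_v=-t_u=-s_v$. Every region then has entropy $\ln2$, and the total tends to $(6-8)\ln2$. ■

## VII. Realizability of the Beliefs

Stability does not make the beliefs realizable on the original graph. Consider a zero-field ferromagnetic triangle with two very strong couplings and one very weak coupling. Its symmetric fixed point is strictly stable. The beliefs say that two pairs of spins almost always agree while the third pair is almost independent, which is impossible. This obstruction disappears when the cycles are unwound.

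**Definition:** A *$k$-fold cover* of a factor graph has $k$ copies of each node, and replaces each edge by a perfect matching between the copies of its ends. Copies inherit their factors and beliefs. The *girth* is the length of the shortest cycle.

**Theorem 7:** *(Realization on covers)* Let $b$ be a strictly stable fixed point of an attractive factor graph. There are constants $C$ and $\gamma<1$, depending only on the factor graph and on $b$, with the following property. Every $k$-fold cover of girth at least $g$ carries a distribution $p$ such that, at all its nodes,

$$p_i=b_i,\qquad\|p_a-b_a\|_{\rm TV}\le C\gamma^g,\qquad\text{and}\qquad H(p)\ge k\,H_{\rm Bethe}(b).$$

The proof is in appendix B. The cover need not be random, and the fixed point need not be a global minimum. Under the hypotheses of theorem 4, the result applies to every non-degenerate local minimum.

## VIII. Discussion

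For positive factors, one case remains open: attractive factor graphs containing a factor with three or more arguments, not all binary. Theorems 2, 3, and 7 apply to them, so a counterexample would have to be a local minimum that is neither global nor stable. An extension of lemma 3 would exclude this. We have also left aside factors with hard constraints.

## Appendix A: Covariances of Binary Attractive Distributions

We prove lemma 2 by repeatedly folding the distribution. Foldings were studied by van den Berg and Gandolfi [13], following Reimer. The idea of iterating them for attractive distributions is due to Gandolfi [14].

Label the states $0$ and $1$. Let $\mathcal C$ be the cone generated by the matrices $\mathbf 1_S\mathbf 1_S^{\mathsf T}$. It is finitely generated, and hence closed. We show by induction on the number of variables that $\operatorname{Cov}_\mu\in\mathcal C$ for every attractive distribution $\mu$.

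Take independent samples $\mathbf X$ and $\mathbf X'$, so that

$$\operatorname{Cov}_\mu=\tfrac12E(\mathbf X-\mathbf X')(\mathbf X-\mathbf X')^{\mathsf T}.$$

Condition on the set $S$ where they disagree, and on their common value $\mathbf x$ elsewhere. The law of $\mathbf X_S$ becomes

$$\nu(\mathbf z)\propto\mu(\mathbf z,\mathbf x)\,\mu(\mathbf 1-\mathbf z,\mathbf x).$$

This law is attractive and is invariant under complementation. On $S$ we have $\mathbf X-\mathbf X'=2\mathbf X_S-\mathbf 1$, with conditional mean zero. Padding matrices with zeros, we get

$$\operatorname{Cov}_\mu=2E[\operatorname{Cov}_\nu].\tag{A-1}$$

By induction, the terms in which $S$ is a proper subset lie in $\mathcal C$. The remaining term involves $\mu_1(\mathbf z)\propto\mu(\mathbf z)\mu(\mathbf 1-\mathbf z)$. Repeating the argument gives

$$\operatorname{Cov}_\mu-c_k\operatorname{Cov}_{\mu_k}\in\mathcal C,\qquad\mu_{k+1}\propto\mu_k^2,$$

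with $c_k\ge0$. The diagonal entries of $\operatorname{Cov}_{\mu_k}$ equal $1/4$, so $c_k\le1$.

The $\mu_k$ converge to the uniform distribution on the maximizers of $\mu_1$. These maximizers are closed under complementation by symmetry, and under $\vee$ and $\wedge$ by attractiveness. They form a Boolean algebra, so the limit assigns independent fair bits to its atoms. The limiting covariance is $\frac14\sum\mathbf 1_S\mathbf 1_S^{\mathsf T}$, summed over the atoms, and lies in $\mathcal C$. Passing to a subsequence along which $c_k$ converges, we obtain $\operatorname{Cov}_\mu\in\mathcal C$.

Every term of (A-1) is now known to lie in $\mathcal C$. The event $S=\{i\}$ has positive probability, so we can take $\omega_{\{i\}}>0$. ■

## Appendix B: Proof of Theorem 7

We sample the variables one at a time from uniform random numbers. This encoding of monotone distributions is also used by Duminil-Copin, Raoufi, and Tassion [16]. Related conditional entropies on trees appear in the work of Austin and Podder [17].

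For $g<6$, the product of the $b_i$ suffices if $C$ is large. Otherwise put $R=\lfloor g/2\rfloor-2$, so that every ball of radius $R+1$ in the cover is a tree. For any node $v$, let $B(v)$ be the set of variable nodes within distance $R$ of $v$.

On the universal covering tree, the beliefs define a Markov distribution $\mu$ with marginals $b_i$ and $b_a$. Its finite marginals are attractive, by (F2). We use $\mu$ for the law of $\mathbf X$ inside any of the balls above.

*Influences.* On the tree, put

$$\theta_{ij}=E[X_i\mid X_j=q_j]-E[X_i\mid X_j=1].$$

The function $E[X_i-EX_i\mid X_j]$ is obtained by composing conditional expectations along the path from $i$ to $j$. Summing over paths shows that $\sum_{j:\,\operatorname{dist}(i,j)=2n}\theta_{ij}$ is a fixed linear functional of $M^{n-1}K\iota$. Here $\iota_{i\to a}=X_i-EX_i$ for $a\in N(i)$, and the other components of $\iota$ are zero. Since $\rho<1$, there are $C_0$ and $\gamma_0<1$ with

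$$\sum_{j:\,\operatorname{dist}(i,j)>R}\theta_{ij}\le C_0\gamma_0^R.\tag{B-1}$$

*The distribution.* Order the variable nodes of the cover arbitrarily, and give them independent uniform numbers $\xi_j$. For a set $\Lambda$ of variable nodes in one ball, generate $\mathbf X^\Lambda$ in this order. Set each $X^\Lambda_j$ to the $\xi_j$-quantile of its law under $\mu$, given the earlier values in $\Lambda$.

Define $Y_i=X_i^{B(i)}$, and let $p$ be the law of $\mathbf Y$. Then $p_i=b_i$.

*The factor marginals.* Let $i\in\Lambda$, and let $j\notin\Lambda$ lie in the same ball. With the same uniform numbers, generate $\mathbf X^-$ and $\mathbf X^+$ on $\Lambda$ from $\mu(\cdot\mid X_j=1)$ and $\mu(\cdot\mid X_j=q_j)$. By (F3) and induction along the order, both $\mathbf X^\Lambda$ and the restriction of $\mathbf X^{\Lambda\cup\{j\}}$ lie between $\mathbf X^-$ and $\mathbf X^+$. Hence

$$\Pr\big[X_i^\Lambda\ne X_i^{\Lambda\cup\{j\}}\big]\le E[X_i^+-X_i^-]=\theta_{ij}.$$

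Now let $\Lambda$ consist of all variable nodes within distance $R+1$ of a factor $a$. For $i\in N(a)$, enlarge $B(i)$ to $\Lambda$ one node at a time. By (B-1), $Y_i=X_i^\Lambda$ except with probability at most $C_0\gamma_0^R$. As $\mathbf X^\Lambda_a$ has law $b_a$, a union bound gives the estimate for $p_a$.

*The entropy.* For $i\in B$, write $H_i(B)$ for the entropy under $\mu$ of $X_i$ given the earlier variables of $B$. Each $Y_j$ is a function of the $\xi_l$ with $l\le j$. The chain rule therefore gives

$$H(p)\ \ge\ \sum_iH(Y_i\mid\xi_j,\ j<i)=\sum_iH_i(B(i)).\tag{B-2}$$

For an edge $e=uv$ of the cover, put $B(e)=B(u)\cap B(v)$. Each set $B=B(v)$ or $B(e)$ consists of the variable nodes of a subtree, and any factor with two neighbors in $B$ has all its neighbors there. The tree formula for entropy gives

$$H(\mathbf X_B)=\sum_{i\in B}H(b_i)-\sum_{a:\,N(a)\subseteq B}I_a.$$

For $S=\{i\}$ or $S=N(a)$, the nodes $v$ with $S\subseteq B(v)$ form a non-empty tree. Its edges are exactly those with $S\subseteq B(e)$. A tree has one more node than it has edges, so (2) yields

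$$k\,H_{\rm Bethe}(b)=\sum_vH(\mathbf X_{B(v)})-\sum_eH(\mathbf X_{B(e)}).\tag{B-3}$$

Expand each entropy in (B-3) by the chain rule, and collect the terms belonging to a variable $i$. Pair each node $v\ne i$ that has $i\in B(v)$ with the edge $e$ leading from $v$ toward $i$. Since $B(e)\subseteq B(v)$, we have $H_i(B(v))-H_i(B(e))\le0$. The only unpaired term is $H_i(B(i))$.

Thus $kH_{\rm Bethe}(b)\le\sum_iH_i(B(i))$, and (B-2) completes the proof. ■
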